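\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Span}{span}

\title{Limits of Cross-Period Differencing in Two-Period\\ Logit Network Formation Models with Node Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper asks whether the effect of lagged popularity on link formation can be separated from additive node fixed effects. A network on $n$ nodes is observed at an initial date and two later dates, shocks are i.i.d.\ logistic, and the joint distribution of the node effects is unrestricted. Let popularity be a strictly increasing function of degree, or a Katz--Bonacich centrality with generic decay. We show that, for every $n\ge3$ and all but countably many values of its coefficient $\lambda_0$, no fixed-effect-free moment equality is informative about $\lambda_0$. If the node effects have a density and the covariates have finite support, $\lambda_0$ is then not point identified. This contradicts the cross-period part of Theorem~1 of Gao and Niu (2026). We also study the worst-case radius of the sharp identified set, with the other coefficients known and popularity equal to degree. For an empty initial network and finitely supported covariates, the radius is asymptotic to $|\lambda_0|/(n-2)$ as $\lambda_0\to-\infty$. For fixed $\lambda_0>0$, with own lag and common friends as the other network regressors, it is at most $\exp\{-(1/8+o(1))\lambda_0n^2\}$.

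\medskip
\noindent\textbf{Keywords:} network formation, fixed effects, preferential attachment, feedback, conditional logit, partial identification

\medskip
\noindent\textbf{JEL Classification:} C14, C23, C25
\end{abstract}

\section{Introduction}

Well-connected agents tend to stay well connected. They may have a permanent propensity to link, or their existing links may attract new ones. Existing links may also crowd out new ones. In a dyadic model, the permanent propensity is a node fixed effect, and the other two forces are effects of lagged popularity. All of them enter the surplus of a pair as a sum of two node-level terms. A within-date tetrad that removes the fixed effects therefore removes popularity too, and only variation over time can separate them.

\citet{GaoNiu} propose to use such variation by differencing across nodes and dates at once. Their Theorem~1 states that, under logit shocks and additive node effects, every node-balanced configuration of edge-time cells yields an exact conditional logit. It concludes that the coefficients are point identified whenever the regressor contrasts of these configurations have full rank. A regressor has zero contrast on every within-date tetrad exactly when it is a sum of node-level terms. Regressors such as popularity are thus the case in which their rank condition goes beyond that of \citet{graham2017}. This paper studies how much can be learned in that case from two transitions.

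The first result is an impossibility theorem. Changing a link at date~1 changes popularity at date~2, and this feedback invalidates the conditional logit. We show that no other moment function can replace it, however many nodes and links it combines. Under a condition that covers degree and generic centrality measures, and outside a countable set of coefficient values, every fixed-effect-free moment equality holds separately for each date-1 degree sequence and for every value of the popularity coefficient. If the node effects have a density and the covariates have finite support, the sharp identified set then contains an interval. The point identification claim of \citet{GaoNiu} therefore fails for every network size. Their within-date logit and their moment inequalities are unaffected.

The paper then asks how wide the sharp identified set can be, and finds that the answer depends on the sign of the effect. Let popularity be degree and let the other coefficients be known. Starting from an empty network, a comparison on a single dyad bounds the relative error by $1/(n-2)$, up to a term from the other lagged regressors. With finitely supported covariates, we construct distributions of node effects that attain this constant as $\lambda_0\to-\infty$. Under strong congestion, the full distribution of the data is thus no better in the worst case than that one comparison. Under preferential attachment, with own lag and common friends as the other network regressors, we obtain a bound that is exponentially small in $n^2$. It holds for every distribution of the node effects and every initial network.

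\subsection*{Related Literature}

The closest paper is \citet{GaoNiu}, whose model builds on \citet{graham2016,graham2017}. \citet{DGS} derive a conditional likelihood for state dependence and transitivity from three transitions with unrestricted dyad effects. \citet{Dano} and \citet{DHW} give moment conditions for dynamic network models with three transitions. Lemma~2 of the latter gives a sufficient condition for a conditional likelihood in dynamic logit models, and the equality case of Proposition~\ref{prop:sandwich} below is of that type. These papers construct restrictions. Our first result constrains all restrictions that could be constructed from two transitions.

For single-agent panels, \citet{Cham23} shows that point identification fails in the dynamic logit with two transitions and bounded covariates. \citet{BDG} prove a failure at every panel length when the feedback process is unrestricted. Neither result settles the network problem. Here the feedback is a known function, and $\binom n2$ links per date measure only $n$ effects. Indeed, tetrads identify state dependence in the present model from two transitions. The passage from an absence of moment equalities to non-identification follows the logic of \citet{Cham10} and \citet{Bonhomme}. The new step is to establish that absence for every $n$. It uses iterated polar parts, a standard device in the study of toric arrangements \citep{DCP}.

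\citet{HT} and \citet{DGKR} characterize identified sets in dynamic panels through linear programs and truncated moment problems. The latter work also treats bounds with two transitions, and we use its device of reading logit probabilities as moments of a reweighted heterogeneity distribution. Our concern is the size of the identified set as a function of the number of nodes. The distinction between attachment and node fitness also appears in models of growing networks \citep{BB,PSS}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:imp} gives the impossibility theorem, Section~\ref{sec:width} studies the width of the identified set, and Section~\ref{sec:concl} lists open questions. Proofs are in the appendix.

\section{Model Setup}\label{sec:model}

There are $n\ge3$ nodes, and a network $g$ is a set of undirected dyads. For a dyad $e=ij$, let $b_e\in\R^n$ have ones in positions $i$ and $j$ and zeros elsewhere. The degree sequence of $g$ is $d(g)=\sum_{e\in g}b_e$. Links form according to
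\begin{equation}\label{eq:model}
D_{et}=\ind\{W_{et}(D_{t-1};\lambda_0)+b_e'\nu\ge U_{et}\},\qquad t=1,2,
\end{equation}
where
\[
W_{et}(g;\lambda):=w_{et}(g)+\lambda\,b_e'\psi(g),\qquad
w_{et}(g):=Z_{et}'\alpha_0+X_e(g)'\gamma_0 .
\]
Here $\nu\in\R^n$ collects the node effects and $Z_{et}$ contains exogenous covariates. The vector $X_e(g)$ contains arbitrary known network statistics, such as own link status and the number of common friends. The known map $\psi(g)\in\R^n$ measures popularity, so that $b_{ij}'\psi(g)=\psi_i(g)+\psi_j(g)$.

The leading case is $\psi(g)=d(g)$. It covers indirect-friend effects, because the number of indirect contacts provided by the link $ij$ is $d_i+d_j-2D_{ij}$ and the last term can be placed in $X_e$.

\begin{assumption}[Logit shocks]\label{ass:logit}
The $U_{et}$ are i.i.d.\ standard logistic and independent of $(\nu,Z,D_0)$, where $Z:=(Z_{et})_{e,t}$. The conditional distribution of $\nu$ given $S:=(Z,D_0)$ is unrestricted.
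\end{assumption}

This is Assumption~3 of \citet{GaoNiu}, with independence between the shocks and the initial network made explicit.

\paragraph{Observed data.}
The distribution of $(S,D_1,D_2)$ is known, as it would be from many independent networks. We also treat $(\alpha_0,\gamma_0)$ as known. This strengthens our negative results. It costs nothing in our positive results when the within-date tetrad contrasts of $(Z,X)$ have full rank, since the tetrad logit then identifies $(\alpha_0,\gamma_0)$ without involving $\lambda_0$.

\medskip
Fix $S=s$ and suppress it in the notation. Put $x:=\nu+\lambda\psi(D_0)$ and $\Delta\psi(g):=\psi(g)-\psi(D_0)$. The probability of $(D_1,D_2)=(g,h)$ given $x$ is
\begin{equation}\label{eq:lik}
f_\lambda(g,h\mid x)=\frac{C_g\exp\{d(g)'x\}}{Q(x)}\;p_{g,h}\bigl(x+\lambda\Delta\psi(g)\bigr),
\end{equation}
where $C_g:=\exp\sum_{e\in g}w_{e1}(D_0)$ and
\[
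Q(x):=\prod_e\bigl[1+\exp\{b_e'x+w_{e1}(D_0)\}\bigr],\qquad
p_{g,h}(x):=\frac{\prod_{e\in h}\exp\{b_e'x+w_{e2}(g)\}}{\prod_e[1+\exp\{b_e'x+w_{e2}(g)\}]}.
\]
The conditional law of $x$ given $S$ is unrestricted because that of $\nu$ is. Denote its true value by $\Pi$. The sharp identified set is
\[
\Lambda_I:=\Bigl\{\lambda:\ \int f_\lambda\,d\widetilde\Pi(\cdot\mid S)=\int f_{\lambda_0}\,d\Pi(\cdot\mid S)\ \text{a.s.\ for some conditional law }\widetilde\Pi\Bigr\}.
\]

\section{Limits of Exact Differencing}\label{sec:imp}

We first determine what a node-balanced comparison implies in the presence of feedback. We then turn to arbitrary moment functions.

\subsection{Node-Balanced Comparisons under Feedback}

Take networks $g^+,g^-$ and disjoint sets of dyads $F^+,F^-$ such that
\begin{equation}\label{eq:balance}
d(g^+)+d(F^+)=d(g^-)+d(F^-).
\end{equation}
Let $F:=F^+\cup F^-$ and $Y^\pm:=\ind\{D_1=g^\pm,\ D_2\cap F=F^\pm\}$. This is a node-balanced configuration in which the remaining date-1 links are held fixed. Write $\underline W_e$ and $\overline W_e$ for the smaller and the larger of $W_{e2}(g^+;\lambda_0)$ and $W_{e2}(g^-;\lambda_0)$, and set
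\[
\Delta_1:=\sum_{e\in g^+}W_{e1}(D_0;\lambda_0)-\sum_{e\in g^-}W_{e1}(D_0;\lambda_0).
\]

\begin{proposition}[Cross-period odds]\label{prop:sandwich}
Under Assumption~\ref{ass:logit} and \eqref{eq:balance},
\[
\sum_{e\in F^+}\underline W_e-\sum_{e\in F^-}\overline W_e
\ \le\ \log\frac{\Prob(Y^+=1\mid S)}{\Prob(Y^-=1\mid S)}-\Delta_1\ \le\
\sum_{e\in F^+}\overline W_e-\sum_{e\in F^-}\underline W_e .
\]
The odds given $(S,\nu)$ are free of $\nu$ if and only if $\underline W_e=\overline W_e$ for every $e\in F$.
\end{proposition}

\begin{remark}[Where the conditional logit fails]
The proof of Theorem~1 in \citet{GaoNiu} assigns each cell the same index under both events. A date-2 index, however, is a function of the date-1 links that distinguish the events. For example, let degree be the only regressor, and take $D_0=g^+=F^-=\varnothing$ and $g^-=F^+=\{ij\}$. The odds given $\nu$ are
\[
\frac{1+\exp(\nu_i+\nu_j+2\lambda_0)}{1+\exp(\nu_i+\nu_j)},
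\]
which depends on $\nu$ unless $\lambda_0=0$.
\end{remark}

\subsection{General Moment Restrictions}

Proposition~\ref{prop:sandwich} suggests offsetting a change in date-1 degrees with date-2 dyads whose popularity is unaffected. The next assumption says that this cannot be done, even with real weights on those dyads.

\begin{assumption}[Unavoidable feedback]\label{ass:feedback}
For all networks $g,\tilde g$ with $d(g)\ne d(\tilde g)$,
\[
d(g)-d(\tilde g)\notin\Span\{b_e:\ b_e'\psi(g)=b_e'\psi(\tilde g)\}.
\]
\end{assumption}

Every vector in this span is orthogonal to $\psi(g)-\psi(\tilde g)$. It is therefore sufficient that
\[
\bigl(d(g)-d(\tilde g)\bigr)'\bigl(\psi(g)-\psi(\tilde g)\bigr)\ne0\quad\text{whenever }d(g)\ne d(\tilde g).
\]
This holds if $\psi_i(g)=\phi(d_i(g))$ with $\phi$ strictly increasing. It also holds for the Katz--Bonacich centrality $\psi(g)=\sum_{k\ge1}\delta^{k-1}G^k\ind$, where $G$ is the adjacency matrix, for all but finitely many $\delta\in(0,1/(n-1))$. Indeed, the inner product is rational in $\delta$ and equals $\|d(g)-d(\tilde g)\|^2$ at $\delta=0$.

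We must also exclude coincidences in which the other regressors offset the feedback. Let $K(s)$ be the $\Q$-linear span of the numbers $w_{e2}(g)$, and let $\Gamma$ be the $\Q$-linear span of the numbers $\psi_i(g)$. Define
\[
\mathcal R:=\bigl\{\lambda:\ \Prob\bigl(\lambda\zeta\in K(S)\text{ for some }\zeta\in\Gamma\setminus\{0\}\bigr)>0\bigr\}.
\]
Each element of $\mathcal R$ is an atom of one of countably many random variables, so $\mathcal R$ is countable. It does not depend on $\Pi$. If popularity is the only regressor, then $\mathcal R\subseteq\{0\}$.

\begin{theorem}[No informative moment equality]\label{thm:main}
Let Assumptions~\ref{ass:logit} and~\ref{ass:feedback} hold, and let $\lambda_0\notin\mathcal R$.
\begin{enumerate}
\item[(i)] For almost every $s$, the following holds. If a function $m$ satisfies $\sum_{g,h}m(g,h)f_{\lambda_0}(g,h\mid x)=0$ for all $x$, then
\[
\sum_{g:\,d(g)=d}\ \sum_h m(g,h)f_\lambda(g,h\mid x)=0
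\]
for every degree sequence $d$, every $\lambda\in\R$ and every $x$.
\end{enumerate}
Suppose in addition that $\Pi(\cdot\mid s)$ has a nonzero absolutely continuous part for almost every $s$.
\begin{enumerate}
\item[(ii)] If $Z$ has finite support, then $\Lambda_I$ contains an open interval around $\lambda_0$.
\item[(iii)] For any distribution of $Z$, there are $(\lambda_N,\Pi_N)$ with $\lambda_N\to\lambda_0$ and $\sqrt N|\lambda_N-\lambda_0|\to\infty$ such that the total variation distance between the laws of $N$ independent networks under $(\lambda_0,\Pi)$ and $(\lambda_N,\Pi_N)$ tends to zero.
\end{enumerate}
\end{theorem}

Part~(iii) rules out locally uniform root-$N$ estimation, even with continuous covariates. For popularity measures based on degree, the exceptional set can be reduced.

\begin{proposition}[Finitely many exceptions]\label{prop:finite}
Suppose $Z$ has finite support and $\psi_i(g)=\phi(d_i(g))$ with $\phi$ strictly increasing. Then Theorem~\ref{thm:main} holds with $\mathcal R$ replaced by a finite set that does not depend on $\Pi$.
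\end{proposition}

\begin{remark}[The rank condition is not sufficient]
Let degree be the only regressor, let $D_0$ be empty, and let the true node effects be independent standard normal. Comparing one dyad across the two dates gives the contrast $b_e'd(D_1)$, which is nonzero with positive probability. The rank condition of \citet{GaoNiu} thus holds. By Theorem~\ref{thm:main}(ii), $\lambda_0$ is not point identified for any $n\ge3$ and any $\lambda_0\ne0$.
\end{remark}

\begin{remark}[Neither condition can be dropped]
Let $D_0$ be empty and let $X_e$ consist of own link status and common friends.

Suppose first that $\psi_i=\phi(d_i)$ has a flat step, with $\phi(k)=\phi(k+1)\ne\phi(0)$ for some $k\le n-4$. Let $g^+$ contain the dyad $34$ and link each of nodes $1$ and $2$ to $k$ nodes outside $\{1,2,3,4\}$. Obtain $g^-$ by replacing $34$ with $13$ and $24$. For $F^+=\{12\}$ and $F^-=\varnothing$, the two bounds in Proposition~\ref{prop:sandwich} coincide. The log odds equal a known number plus $2\lambda_0(\phi(k)-\phi(0))$, so an intertemporal tetrad does identify $\lambda_0$.

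Suppose next that $\psi=d$ and that the own-lag coefficient equals $-2\lambda_0$, so that $\lambda_0\in\mathcal R$. Take $e\notin g^+$, $g^-=g^+\cup\{e\}$, $F^+=\{e\}$ and $F^-=\varnothing$, with $a:=b_e'd(g^+)>0$. Proposition~\ref{prop:sandwich} requires zero to lie between $(\lambda-\lambda_0)a$ and $(\lambda-\lambda_0)(a+2)$ for every $\lambda\in\Lambda_I$. Again $\lambda_0$ is identified.
\end{remark}

\begin{remark}[A third transition]
The restriction to two transitions is also needed. Let $D_0=\varnothing$ and $\psi=d$, extend \eqref{eq:model} to $t=3$, and write $W_{et}=W_{et}(D_{t-1};\lambda)$. The following moment, of the type constructed by \citet{Dano}, holds at $\lambda=\lambda_0$:
\[
\E\Bigl[\ind\{D_2=\varnothing\}\exp\sum_e\bigl\{D_{e3}(W_{e2}-W_{e3})+D_{e1}(W_{e3}-W_{e1})\bigr\}\Bigm|S\Bigr]=\Prob(D_1=\varnothing\mid S).
\]
To check it, condition on $\nu$ and let $Q_t=\prod_e[1+\exp(b_e'\nu+W_{et})]$. Integrating over $D_3$, $D_2$ and $D_1$ in turn gives the factors $Q_2/Q_3$, $1/Q_2$ and $Q_3/Q_1$. The parameter enters the exponent only through $\lambda\,d(D_3)'d(D_1)$. The left side is therefore strictly increasing in $\lambda$, and three transitions identify $\lambda_0$ in this design.
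\end{remark}

\section{Width of the Sharp Identified Set}\label{sec:width}

Hold $n$, $(\alpha_0,\gamma_0)$ and the distribution of $S$ fixed, and define the worst-case radius
\[
\omega(\lambda_0):=\sup_\Pi\ \sup_{\lambda\in\Lambda_I}|\lambda-\lambda_0| .
\]
No system of valid equalities and inequalities can guarantee a smaller error. The direct feedback from the other network statistics is measured by
\[
B:=\max_{e,\,g\not\ni e}\bigl|\bigl(X_e(g\cup\{e\})-X_e(g)\bigr)'\gamma_0\bigr| .
\]
With own link status and common friends, $B$ is the absolute value of the own-lag coefficient.

\subsection{Congestion: The Exact Constant}

\begin{theorem}[Worst-case radius]\label{thm:neg}
Let Assumption~\ref{ass:logit} hold and let $Z$ have finite support.
\begin{enumerate}
\item[(i)] Let $D_0$ be empty and $\psi_i(g)=\phi(d_i(g))$, with $0=\phi(0)<\phi(1)\le\dots\le\phi(n-1)$. Put
\[
\rho^*:=\min_{1\le k\le n-2}\frac{\phi(k+1)}{\phi(k)},
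\]
and let $k^*$ attain the minimum. Then
\[
\omega(\lambda_0)\le(\rho^*-1)|\lambda_0|+\frac{B}{2\phi(k^*)}\ \text{ for all }\lambda_0,
\qquad
\lim_{\lambda_0\to-\infty}\frac{\omega(\lambda_0)}{|\lambda_0|}=\rho^*-1 .
\]
For $\psi=d$, the limit is $1/(n-2)$.
\item[(ii)] Let $\psi=d$ and $n\ge4$, and let $D_0$ have any distribution. Then
\[
\omega(\lambda_0)\le\frac{2|\lambda_0|+B}{n-3}\ \text{ for all }\lambda_0,
\qquad
\liminf_{\lambda_0\to-\infty}\frac{\omega(\lambda_0)}{|\lambda_0|}\ge\frac1{n-2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation]
The upper bounds move one link between the two dates, and they would hold with unrestricted dyad effects. In the limit in part~(i), additivity of the fixed effects and all larger configurations thus add nothing in the worst case.

In the least favorable distributions, a node with date-1 degree $k$ has an effect close to $|\lambda|\phi(k)$, which offsets the congestion it faces at date~2. Date-1 degrees can sort nodes in this way for a whole interval of $\lambda$, provided the ranges of $|\lambda|\phi(k)$ for consecutive $k$ do not overlap. This requirement produces $\rho^*$. The observational equivalence is exact at finite $\lambda_0$, and the limit serves only to approach the constant.
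\end{remark}

\subsection{Preferential Attachment: Higher-Order Bounds}

When $\lambda_0>0$, a high date-1 degree indicates a large fixed effect and also raises the date-2 index. The two forces no longer offset each other, and additivity becomes very informative.

\begin{theorem}[Uniform bound for positive effects]\label{thm:pos}
Let Assumption~\ref{ass:logit} hold with $\psi=d$, and let $X_e$ consist of own link status and common friends. Let $n\ge10$, $r:=\lfloor(n-2)/4\rfloor$ and $\lambda_0>0$. For every distribution of $(\nu,S)$ and every $\lambda\in\Lambda_I$,
\[
1-\exp(-|\lambda-\lambda_0|)\le8\exp\{-2\lambda_0r(r-1)\}.
\]
In particular, $\omega(\lambda_0)\le\exp\{-(1/8+o(1))\lambda_0n^2\}$ as $n\to\infty$ with $\lambda_0$ fixed.
\end{theorem}

\begin{remark}[Asymmetry in the sign]
Let degree be the only regressor, let $D_0$ be empty, and fix $n\ge10$. Together, the three theorems show that $\omega(\lambda_0)$ is positive at every $\lambda_0\ne0$, grows linearly as $\lambda_0\to-\infty$, and is exponentially small as $\lambda_0\to+\infty$. Theorem~\ref{thm:pos} is a population statement. Its proof uses date-1 networks that may be very rare, so it does not give a rate of estimation.
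\end{remark}

\section{Conclusion}\label{sec:concl}

With two transitions, logit shocks and unrestricted additive node effects, exact differencing generically reveals nothing about the effect of lagged degree or centrality. Inequalities do restrict the effect of degree. For an empty initial network, a one-dyad inequality attains the optimal worst-case constant under strong congestion. Under preferential attachment, higher-order inequalities give much tighter bounds.

Three questions remain open. We do not know whether the exponent $n^2$ in Theorem~\ref{thm:pos} is optimal. We have not determined the worst-case radius as $n\to\infty$ at a fixed $\lambda_0<0$. Finally, our observationally equivalent distributions allow dependence across node effects, as Theorem~1 of \citet{GaoNiu} does, and we do not know whether imposing independence restores point identification.

\appendix
\section{Proofs}

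\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
Write $W_e^\pm:=W_{e2}(g^\pm;\lambda_0)$. By \eqref{eq:balance}, the node effects cancel from the ratio of the logit numerators. The odds given $(S,\nu)$ are therefore
\[
\exp\Bigl\{\Delta_1+\sum_{e\in F^+}W_e^+-\sum_{e\in F^-}W_e^-\Bigr\}
\prod_{e\in F}\frac{1+\exp(b_e'\nu+W_e^-)}{1+\exp(b_e'\nu+W_e^+)} .
\]
Each fraction lies between $1$ and $\exp(W_e^--W_e^+)$, which gives the bounds conditional on $\nu$. They do not involve $\nu$, so they survive multiplication by $\Prob(Y^-=1\mid S,\nu)$ and integration.

For the last claim, put $u_i=\exp\nu_i$. The polynomials $1+cu_iu_j$ with $c>0$ are irreducible, and no two of them are proportional. By unique factorization, the product is constant only if every fraction equals one. The converse is immediate.
\end{proof}

The proof of Theorem~\ref{thm:main} rests on the following lemma. Let $K\subset\Cx$ be a $\Q$-vector space containing $\pi\mathrm i$. For a finite set $\mathcal L\subset\Q^r\setminus\{0\}$, let $\mathcal A(\mathcal L)$ be the algebra of meromorphic functions on $\Cx^r$ generated by the complex constants and the functions
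\[
q_{\ell,c}(x):=\frac1{1-\exp(\ell'x+c)},\qquad \ell\in\mathcal L,\ c\in K .
\]

\begin{lemma}[Separation]\label{lem:sep}
Let $\lambda_0\in\R$ and let $J$ be a finite set. For $j\in J$, let $d_j,\psi_j\in\R^r$ and $H_j\in\mathcal A(\mathcal L)$. Suppose that for all $j,k\in J$:
\begin{enumerate}
\item[(a)] if $d_j-d_k\in\Span\{\ell\in\mathcal L:\ell'\psi_j=\ell'\psi_k\}$, then $d_j=d_k$;
\item[(b)] if $\ell\in\Q^r$ and $\lambda_0\ell'(\psi_j-\psi_k)\in K$, then $\ell'\psi_j=\ell'\psi_k$.
\end{enumerate}
If
\begin{equation}\label{eq:rel}
\sum_{j\in J}\exp(d_j'x)\,H_j(x+\lambda_0\psi_j)\equiv0,
\end{equation}
then $F_{d,\lambda}(x):=\sum_{j:\,d_j=d}H_j(x+\lambda\psi_j)\equiv0$ for every $d$ and every $\lambda\in\R$.
\end{lemma}

\begin{proof}
We use induction on $r$. For $r=0$, the $H_j$ are constants and all $d_j$ coincide, so the conclusion is \eqref{eq:rel}. Let $r\ge1$. If $\mathcal L$ is empty, go directly to Step~3.

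\emph{Step 1: restriction to a hyperplane.} Fix $\ell_0\in\mathcal L$. The hypotheses are preserved when an invertible rational linear map is applied to $x$ and the $\psi_j$, and its inverse transpose to the $d_j$ and $\mathcal L$. We may therefore write $x=(y,z)$ with $z=\ell_0'x$. Write accordingly
\[
d_j=(\bar d_j,\delta_j),\qquad \psi_j=(\bar\psi_j,\mu_j),\qquad \ell=(\bar\ell,\ell_r),
\]
and put $\bar{\mathcal L}:=\{\bar\ell:\ell\in\mathcal L\}\setminus\{0\}$. Fix a value $\mu$ taken by the $\mu_j$, and let $J_\mu:=\{j:\mu_j=\mu\}$.

For $j,k\in J_\mu$ we have $\ell'(\psi_j-\psi_k)=\bar\ell'(\bar\psi_j-\bar\psi_k)$, so the barred vectors satisfy~(b). Moreover, $\ell_0=(0,1)$ belongs to the spanning set in~(a). Hence, if $\bar d_j-\bar d_k\in\Span\{\bar\ell\in\bar{\mathcal L}:\bar\ell'\bar\psi_j=\bar\ell'\bar\psi_k\}$, then $d_j-d_k$ lies in the span in~(a), and so $d_j=d_k$. The barred vectors thus satisfy~(a) on $J_\mu$, and
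\begin{equation}\label{eq:inj}
\bar d_j=\bar d_k\iff d_j=d_k\qquad(j,k\in J_\mu).
\end{equation}

\emph{Step 2: cancellation of poles.} A generator can have a pole along a hyperplane $\{z=\kappa\}$ only if $\bar\ell=0$ and $\kappa\in K$. For $\kappa\in K$, all Laurent coefficients of $H_j(y,\kappa+\tau)$ in $\tau$ belong to $\mathcal A(\bar{\mathcal L})$. Indeed, a generator with $\bar\ell=0$ has constant coefficients. A generator $q$ with $\bar\ell\ne0$ satisfies $\partial_zq=\ell_r(q^2-q)$, so its Taylor coefficients are polynomials in $q_{\bar\ell,\,c+\ell_r\kappa}(y)$.

Fix $\kappa\in K$ and substitute $z=\kappa-\lambda_0\mu+\tau$ in \eqref{eq:rel}. The last argument of $H_j$ becomes $\kappa+\lambda_0(\mu_j-\mu)+\tau$. For $j\notin J_\mu$, condition~(b) gives $\kappa+\lambda_0(\mu_j-\mu)\notin K$, so the $j$th term contains no negative power of $\tau$. For $j\in J_\mu$, let $G_{j,p}\in\mathcal A(\bar{\mathcal L})$ be the coefficient of $\tau^p$ in
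\[
\exp\{\delta_j(\kappa-\lambda_0\mu+\tau)\}\,H_j(y,\kappa+\tau).
\]
Then
\[
\sum_{j\in J_\mu}\exp(\bar d_j'y)\,G_{j,p}(y+\lambda_0\bar\psi_j)\equiv0\qquad\text{for every }p<0 .
\]
The induction hypothesis and \eqref{eq:inj} give
\[
\sum_{j\in J_\mu:\,d_j=d}G_{j,p}(y+\lambda\bar\psi_j)\equiv0\qquad\text{for all }d,\ \lambda\in\R\text{ and }p<0 .
\]
The terms of this sum share the same $\delta_j$, and their common exponential factor is holomorphic and nonzero at $\tau=0$. It follows that
\[
\sum_{j\in J_\mu:\,d_j=d}H_j(y+\lambda\bar\psi_j,z)
\]
has no pole along $\{z=\kappa\}$. As $\kappa\in K$ was arbitrary, it has no pole along any hyperplane on which $z$ is constant. Replace $z$ by $z+\lambda\mu$ and sum over $\mu$. This shows that $F_{d,\lambda}$ has no pole along any hyperplane on which $\ell_0'x$ is constant.

\emph{Step 3: the remaining constants.} The polar set of $F_{d,\lambda}$ is a union of hyperplanes with normals in $\mathcal L$. Since $\ell_0$ was arbitrary, $F_{d,\lambda}$ is entire. If the integer $M\ge1$ clears the denominators in $\mathcal L$, then $F_{d,\lambda}$ is a rational function of $(\exp(x_i/M))_{i\le r}$ with no pole on $(\Cx\setminus\{0\})^r$. It is therefore a Laurent polynomial, that is, a finite sum $\sum_\chi a_\chi\exp(\chi'x)$ with $\chi\in\Q^r$.

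Let $v\in\R^r$ satisfy $\ell'v\ne0$ for all $\ell\in\mathcal L$. As $R\to+\infty$ or $R\to-\infty$, each $q_{\ell,c}(Rv+\lambda\psi_j)$ tends to $0$ or $1$, and the limit does not depend on $\lambda$. Thus $F_{d,\lambda}(Rv)$ has finite limits that do not depend on $\lambda$. Choosing $v$ so that it also separates the exponents $\chi$ from each other and from $0$ shows that $F_{d,\lambda}$ is constant. Taking the limit along one fixed $v$ shows that this constant, say $c_d$, is the same for all $\lambda$. Now \eqref{eq:rel} reads $\sum_dc_d\exp(d'x)\equiv0$, so every $c_d$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Since $\lambda_0\notin\mathcal R$, almost every $s$ satisfies $\lambda_0\zeta\notin K(s)$ for all nonzero $\zeta\in\Gamma$. Fix such an $s$. Apply Lemma~\ref{lem:sep} with $r=n$, $\mathcal L=\{b_e\}$, $K=K(s)+\Q\pi\mathrm i$, and $J$ the set of networks, taking
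\[
d_g=d(g),\qquad\psi_g=\Delta\psi(g),\qquad H_g=C_g\sum_hm(g,h)\,p_{g,h}.
\]
We have $H_g\in\mathcal A(\mathcal L)$ because $1/(1+\exp(b_e'x+w))=q_{b_e,w+\pi\mathrm i}(x)$. Condition~(a) is Assumption~\ref{ass:feedback}. Condition~(b) holds because $\ell'(\psi_g-\psi_{\tilde g})\in\Gamma$ and $K\cap\R=K(s)$. By \eqref{eq:lik}, identity \eqref{eq:rel} holds on $\R^n$, and hence on $\Cx^n$. Multiplying the conclusion of the lemma by $\exp(d'x)/Q(x)$ proves~(i).

(ii) Fix $s$. Choose outcomes $(g,h)$ whose likelihoods $f_{\lambda_0}(g,h\mid\cdot)$ form a basis for the span of all the likelihoods at $\lambda_0$. Let $\mathbf f_\lambda(x)$ be the vector of likelihoods of these outcomes at $\lambda$. By~(i), each linear relation at $\lambda_0$ holds at every $\lambda$. Hence there are vectors $a_{g,h}$, not depending on $\lambda$, with
\begin{equation}\label{eq:basis}
f_\lambda(g,h\mid x)=a_{g,h}'\mathbf f_\lambda(x)\qquad\text{for all }\lambda\text{ and }x .
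\end{equation}
A nonzero real analytic function vanishes only on a Lebesgue null set. The matrix $V_\lambda:=\int\mathbf f_\lambda\mathbf f_\lambda'\,d\Pi$ is therefore positive definite at $\lambda_0$, and by continuity near $\lambda_0$. Define
\begin{equation}\label{eq:tilt}
v_\lambda:=V_\lambda^{-1}\int(\mathbf f_{\lambda_0}-\mathbf f_\lambda)\,d\Pi,\qquad
d\Pi_\lambda:=(1+\mathbf f_\lambda'v_\lambda)\,d\Pi .
\end{equation}
Then $\int\mathbf f_\lambda\,d\Pi_\lambda=\int\mathbf f_{\lambda_0}\,d\Pi$, so by \eqref{eq:basis} all outcome probabilities agree. Summing over outcomes shows that $\Pi_\lambda$ has total mass one. It is nonnegative whenever $\|v_\lambda\|_1\le1$, and $v_\lambda\to0$ as $\lambda\to\lambda_0$. The construction thus works on an open interval around $\lambda_0$. Intersecting these intervals over the finitely many values of $s$ proves~(ii).

(iii) The basis in~(ii) can be chosen measurably in $s$, by taking the first set of maximal size, in a fixed ordering, whose Gram matrix is nonsingular. Let $E_\epsilon$ be the set of $s$ for which, at $\lambda=\lambda_0+\epsilon$, either $V_\lambda$ is singular or $\|v_\lambda\|_1>1$. By~(ii) and dominated convergence, $\Prob(S\in E_\epsilon)\to0$ as $\epsilon\to0$.

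Use \eqref{eq:tilt} outside $E_\epsilon$, and keep $\Pi$ on $E_\epsilon$. By \eqref{eq:lik}, $|\partial_\lambda\log f_\lambda|\le\sum_e|b_e'\Delta\psi(g)|\le C$ for a constant $C$ that does not depend on $(s,x,g,h,\lambda)$. On $E_\epsilon$, the outcome probabilities therefore change by a factor between $\exp(-C|\epsilon|)$ and $\exp(C|\epsilon|)$. The squared Hellinger distance for one network is at most
\[
\bigl(\exp(C|\epsilon|/2)-1\bigr)^2\,\Prob(S\in E_\epsilon)=o(\epsilon^2).
\]
For $\epsilon=a/\sqrt N$ with $a$ fixed, the squared Hellinger distance for $N$ networks tends to zero, and so does the total variation distance. Letting $a=a_N\to\infty$ slowly enough proves~(iii).
\end{proof}

The next lemma constructs the least favorable distributions.

\begin{lemma}[Exact observational equivalence]\label{lem:construct}
Fix $s$, and suppose $\Delta\psi_i(g)=\varphi_i(d_i(g))$ for all $i$. Let $\rho\ge1$ satisfy
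\begin{equation}\label{eq:gap}
\theta\varphi_i(k)<\tilde\theta\varphi_i(k+1)\qquad\text{for all }i,\quad0\le k\le n-2,\quad\theta,\tilde\theta\in[1,\rho].
\end{equation}
For every sufficiently large $\tau$, there are probability measures $\Pi_\theta$, $\theta\in[1,\rho]$, such that $\int f_{-\theta\tau}\,d\Pi_\theta$ does not depend on $\theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:gap}, there are numbers $\sigma_{ik}$ and $\kappa>0$ with
\[
\theta\varphi_i(k)+\kappa\le\sigma_{ik}\le\theta\varphi_i(k+1)-\kappa\qquad\text{for all }\theta\in[1,\rho].
\]
Put $\Psi(d):=\sum_i\sum_{k<d_i}\sigma_{ik}$ and $\varphi(d):=(\varphi_i(d_i))_i$. Each $\varphi_i$ is increasing, so summing these inequalities coordinate by coordinate gives
\begin{equation}\label{eq:convex}
T_\theta(d,\tilde d):=\Psi(d)-\Psi(\tilde d)-\theta\varphi(\tilde d)'(d-\tilde d)\ \ge\ \kappa\|d-\tilde d\|_1 .
\end{equation}

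For each degree sequence $d$, choose from $\{p_{g,h}:d(g)=d\}$ a basis $(p_{d,a})_a$ of its span. By linear independence, there are points $(y_{d,c})_c$ in $\R^n$ for which the square matrix $H_d:=(p_{d,a}(y_{d,c}))_{a,c}$ is invertible. Let $H$ be block diagonal with blocks $H_d$. None of these objects depends on $\theta$ or $\tau$.

Put $x_{d,c}:=\theta\tau\varphi(d)+y_{d,c}$. Given weights $v=(v_{d,c})$, let $\widehat\Pi_\theta$ be the sum of the point masses
\[
v_{d,c}\,Q(x_{d,c})\exp\{\tau\Psi(d)-d'x_{d,c}\}\quad\text{at }x_{d,c}.
\]
Then
\[
\exp\{-\tau\Psi(d)\}\int\frac{\exp(d'x)}{Q(x)}\,p_{d,a}\bigl(x-\theta\tau\varphi(d)\bigr)\,d\widehat\Pi_\theta(x)=(Mv)_{d,a},
\]
where
\begin{equation}\label{eq:M}
M_{(d,a),(\tilde d,c)}:=\exp\bigl\{-\tau T_\theta(d,\tilde d)+(d-\tilde d)'y_{\tilde d,c}\bigr\}\;p_{d,a}\bigl(x_{\tilde d,c}-\theta\tau\varphi(d)\bigr).
\end{equation}
The diagonal blocks of $M$ equal $H_d$. Since $0\le p_{d,a}\le1$, \eqref{eq:convex} shows that the other entries are $O(\exp(-\kappa\tau))$, uniformly in $\theta$. For large $\tau$, the vector $v:=M^{-1}H\ind$ is therefore well defined and positive for every $\theta\in[1,\rho]$.

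With these weights, \eqref{eq:lik} and linearity give
\[
\int f_{-\theta\tau}(g,h\mid x)\,d\widehat\Pi_\theta(x)=C_g\exp\{\tau\Psi(d(g))\}\sum_cp_{g,h}(y_{d(g),c}).
\]
The right side does not depend on $\theta$. Summing over $(g,h)$ shows that the total mass of $\widehat\Pi_\theta$ does not either. Dividing by that mass completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Fix $s$. Condition \eqref{eq:gap} holds with $\rho=1$ and $\varphi_i(k)=\phi(k)-\phi(d_i(D_0))$. With $\theta=1$, formula \eqref{eq:M} defines $M$ for all real $\tau$. Its determinant is a ratio of finite real linear combinations of exponentials $\exp(a\tau)$, $a\in\R$, with a positive denominator. The determinant is nonzero for large $\tau$, so it has finitely many real zeros.

Up to positive row and column factors, $M$ is the matrix of values of the functions $\exp(d'x)p_{d,a}(x-\tau\varphi(d))$ at the points $x_{\tilde d,c}$. If $\det M\ne0$ at $\tau=-\lambda_0$, these functions are linearly independent. Any $m$ as in Theorem~\ref{thm:main}(i) then satisfies
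\[
\sum_{g:\,d(g)=d}\ \sum_hm(g,h)\,C_g\,p_{g,h}\equiv0\qquad\text{for each }d .
\]
Since $\Delta\psi(g)$ depends only on $d(g)$, this gives part~(i). The proofs of parts~(ii) and~(iii) use $\lambda_0\notin\mathcal R$ only through part~(i). Finally, take the union of the exceptional values over the finitely many $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
\emph{Upper bounds.} Fix $s$, a dyad $e$ and a network $g\not\ni e$. Put $a^-:=b_e'\Delta\psi(g)$ and $a^+:=b_e'\Delta\psi(g\cup\{e\})$. Apply Proposition~\ref{prop:sandwich} with $g^+=g$, $g^-=g\cup\{e\}$, $F^+=\{e\}$ and $F^-=\varnothing$, at any $\lambda\in\Lambda_I$. The observed log odds equal
\[
w_{e2}(g)-w_{e1}(D_0)+\lambda a_\lambda+c_\lambda,
\]
where $a_\lambda$ lies between $a^-$ and $a^+$, and $c_\lambda$ lies between $0$ and $w_{e2}(g\cup\{e\})-w_{e2}(g)$. Comparing $\lambda$ with $\lambda_0$ gives
\[
(\lambda-\lambda_0)a_\lambda=\lambda_0(a_{\lambda_0}-a_\lambda)+c_{\lambda_0}-c_\lambda .
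\]
If $a^-a^+>0$, it follows that
\begin{equation}\label{eq:upper}
|\lambda-\lambda_0|\le\frac{|\lambda_0|\,|a^+-a^-|+B}{\min(|a^-|,|a^+|)} .
\end{equation}

For~(i), let $g$ link both ends of $e$ to $k^*$ other nodes. Then $a^-=2\phi(k^*)$ and $a^+=2\phi(k^*+1)$, and \eqref{eq:upper} is the stated bound.

For~(ii), we have $a^+-a^-=2$. Let $k_0:=b_e'd(D_0)$. If $k_0\ge n-1$, take $g$ empty, so that $a^+=2-k_0\le-(n-3)$. Otherwise let $g$ contain every dyad except $e$, so that $a^-=2n-4-k_0\ge n-2$. In both cases \eqref{eq:upper} gives the bound.

\emph{Lower bounds.} In~(i), the case $\rho^*=1$ follows from the upper bound. Otherwise, \eqref{eq:gap} holds with $\varphi_i=\phi$ for every $\rho\in(1,\rho^*)$. In~(ii), $\varphi_i(k)=k-d_i(D_0)$ runs through consecutive integers of absolute value at most $n-1$. Hence \eqref{eq:gap} holds for every $\rho\in(1,(n-1)/(n-2))$.

Apply Lemma~\ref{lem:construct} with $\tau=-\lambda_0$ at each of the finitely many $s$, and take $\Pi=\Pi_1$. For all sufficiently negative $\lambda_0$, we obtain $[\rho\lambda_0,\lambda_0]\subseteq\Lambda_I$, so $\omega(\lambda_0)\ge(\rho-1)|\lambda_0|$. Letting $\rho$ increase to its upper limit proves both claims.
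\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Fix $\lambda\in\Lambda_I$ and a value $s$ at which the two conditional distributions of the data agree. Let $e=12$, and choose distinct nodes $i_1,j_1,\dots,i_{2r},j_{2r}$ outside $\{1,2\}$. For $0\le k\le2r$, let $g_k$ contain the dyads $1i_l$ and $2j_l$ for $l\le k$, and the dyads $i_lj_l$ for $l>k$. The dyad $e$ is included either in all $g_k$ or in none.

Then $d(g_k)=d(g_0)+kb_e$. Nodes $1$ and $2$ have no common friend in any $g_k$, so $w:=w_{e2}(g_k)$ does not depend on $k$. The integers $a_k:=b_e'\Delta\psi(g_k)$ satisfy $a_k=a_0+2k$. Including $e$ raises $a_0$ by $2$, so one of the two choices gives $a_0\notin\{0,-4r\}$. Make that choice, so that $|a_0|\ge1$ and $|a_{2r}|\ge1$.

Let $u:=\exp(b_e'x)$, $c_k:=\exp(w+\lambda_0a_k)$ and $\tilde c_k:=\exp(w+\lambda a_k)$. Let $\mu_0$ and $\mu$ be the laws of $u$ given $D_1=g_0$ under the true model and under the equivalent model with coefficient $\lambda$. By \eqref{eq:lik},
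\[
\Prob(D_1=g_k\mid x)=\frac{C_{g_k}}{C_{g_0}}\,u^k\,\Prob(D_1=g_0\mid x).
\]
Equating the probabilities of $\{D_1=g_k\}$ and of $\{D_1=g_k,\ D_{e2}=0\}$ in the two models gives, for $0\le k\le2r$,
\begin{equation}\label{eq:moments}
\int u^k\,d\mu_0=\int u^k\,d\mu=:m_k\in(0,\infty),\qquad
\int\frac{u^k}{1+c_ku}\,d\mu_0=\int\frac{u^k}{1+\tilde c_ku}\,d\mu .
\end{equation}

Let $k\in\{0,2r\}$. The polynomial $u^r-(-c_k)^{k-r}u^k$ vanishes at $u=-1/c_k$. Its quotient by $1+c_ku$ is thus a polynomial of degree less than $2r$, which has the same integral under $\mu_0$ and $\mu$. Combining this with the second equality in \eqref{eq:moments} yields
\begin{equation}\label{eq:key}
\int\frac{u^r}{1+c_ku}\,d(\mu_0-\mu)=(-c_k)^{k-r}\int u^k\Bigl[\frac1{1+\tilde c_ku}-\frac1{1+c_ku}\Bigr]d\mu .
\end{equation}
The left side is a difference of two numbers in $[0,m_r]$. The bracket has constant sign. Since $1+\tilde c_ku\le\max(1,\tilde c_k/c_k)(1+c_ku)$ and $|a_k|\ge1$, its absolute value is at least
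\[
\epsilon\,\frac{c_ku}{(1+c_ku)^2},\qquad\text{where }\epsilon:=1-\exp(-|\lambda-\lambda_0|).
\]
Hence \eqref{eq:key} implies
\begin{equation}\label{eq:two}
\epsilon\int u^r\,\frac{(c_ku)^{k-r+1}}{(1+c_ku)^2}\,d\mu\le m_r,\qquad k\in\{0,2r\}.
\end{equation}

If $c_ru\ge1$, then $c_{2r}u\ge\exp(2\lambda_0r)$, and the fraction in \eqref{eq:two} for $k=2r$ is at least $\tfrac14\exp\{2\lambda_0r(r-1)\}$. If $c_ru<1$, then $c_0u<\exp(-2\lambda_0r)$, and the fraction for $k=0$ has the same lower bound. Adding the two inequalities in \eqref{eq:two} gives
\[
\tfrac14\,\epsilon\,\exp\{2\lambda_0r(r-1)\}\,m_r\le2m_r,
\]
which is the first claim. The second follows because $-\log(1-y)\le2y$ for $0\le y\le1/2$ and $2r(r-1)=(1/8+o(1))n^2$.
\end{proof}

\end{document}
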